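# Disentangling Causal Effects Beyond Additive Noise: Lower Bounds and a Near-Exact Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeunen et al. (2022) showed that observational data and one joint intervention identify the separate effects of $K$ treatments when confounding is additive and Gaussian. Additivity forces all individuals with the same covariates to have the same treatment effects. We determine the price of dropping it. Let the mean outcome depend on a Gaussian confounder through $r$ unknown functions, with coefficients that are unknown functions of the treatments. For an unseen intervention, let $\kappa$ be the least number of treatments on which its pattern of intervened and free variables differs from that of every available regime. For a scalar confounder, we prove that its effect is unidentifiable if $\kappa\le 2r$ and identifiable if $\kappa\ge 2r+3$. Disentangling is therefore a group testing problem: for large $K$, it takes $r^2\log K$ experiments, up to a factor logarithmic in $r$. For $r=1$ we give the exact number. Without joint Gaussianity, already at $r=1$, all $2^K-1$ other regimes together can fail to identify the effect of a single intervention.

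## 1 Introduction

When several treatments are tested together, one still wants to know what each would do if it were the only one manipulated. Jeunen et al. (2022) call this *disentangling*. They solve it for models in which treatments do not cause one another, the noise is jointly Gaussian, and
$$Y=f_Y(C,X)+U_Y .$$
In such a model the confounder shifts the outcome but never modifies an effect. This excludes a population of responders and non-responders, or a drug whose benefit depends on unrecorded frailty.

We keep their causal graph and allow the confounder to modify effects. We measure this modification by a rank $r$, and ask which sets of interventions still permit disentangling. We contribute the following.

1. A lower bound for every experimental design and every target intervention, using only a scalar Gaussian confounder. (§3.1)
2. An example showing that additivity and Gaussianity cannot both be dropped, even at rank one. (§3.2)
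3. An identification theorem that matches the lower bound to within two treatments for a scalar confounder, and exactly in two basic cases. (§3.3)
4. Nearly matching bounds on the number of experiments needed. (§4)

## 2 Related Work

**Additive confounding:** Saengkyongam and Silva (2020) recover joint effects from single interventions under additive Gaussian noise. Jeunen et al. (2022), the closest work to ours, treat the reverse direction. Elahi et al. (2024) allow causal links between treatments and find small designs that identify all average effects. All three assume additive outcome noise. We remove that assumption, but do not allow links between treatments.

**Other structural assumptions:** Kekić et al. (2025) let confounders modify effects, provided that the outcome is a sum of terms with independent confounders. Bravo-Hermsdorff et al. (2023) identify unseen regimes from a known factorisation of the density. Like ours, their sufficient condition asks that intervention patterns be observed on small sets of variables. We assume no decomposition across treatments. For unrestricted models, Lee et al. (2019) prove non-identifiability with parity constructions, and Theorem 2 adapts that idea.

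**Combinatorial designs:** Our parameter $\kappa$ is the size of a smallest teaching set (Goldman and Kearns, 1995). The resulting designs are the superimposed codes of group testing (Kautz and Singleton, 1964) and covering arrays (Kleitman and Spencer, 1973). Acharya et al. (2018) use related covering designs for discrete causal models with small confounded components. The combinatorial estimates we use are known. Our contribution is to show that these designs are both necessary and sufficient for the present problem, up to small changes in their parameters.

## 3 Model Identifiability

We first give the counterexamples and then the identification result. Full proofs are in the appendix.

**Problem Definition.** For integers $r,d\ge1$, the class $\mathfrak M(r,d)$ consists of the structural causal models (SCMs)
$$X_j=f_j(C)+U_j\quad(j\in[K]),\qquad Y=f_Y(C,X,H,\varepsilon).$$
Here $H\in\mathbb R^d$ is unobserved, and $(U,H)\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. The covariates $C$, the pair $(U,H)$ and the private noise $\varepsilon$ are independent. The outcome is integrable under every intervention and satisfies
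$$\mathbb E_\varepsilon f_Y(c,x,h,\varepsilon)=g_0(c,x)+\sum_{a=1}^r g_a(c,x)\,\varphi_a(h).\tag{1}$$
Each $g_a(c,\cdot)$ is continuous, and each $\varphi_a$ is measurable with at most exponential growth. All functions and $\Sigma$ are unknown.

The symmetric model of Jeunen et al., with nonsingular noise, is the case $r=d=1$, $g_1=1$, $\varphi_1(h)=h$. The class also contains:

- outcomes whose mean is a polynomial of degree $r$ in a scalar confounder;
- mixtures of $r+1$ hidden types, each with its own response surface, whose probabilities depend arbitrarily on $H$.

We condition on $C=c$ throughout and omit it. Observational data give $f_j(c)$, so we centre the treatments and take $X_j=U_j$ whenever $X_j$ is not intervened on.

A *regime* $S\subseteq[K]$ reveals the law of $(X,Y)$ under $\mathrm{do}(X_S=x_S)$ for every $x_S$. Its *free set* is $T=[K]\setminus S$. The conditional and average effects are
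$$m_S(x)=\mathbb E[Y\mid \mathrm{do}(x_S),x_T]=g_0(x)+\sum_{a=1}^r g_a(x)\,\mathbb E[\varphi_a(H)\mid U_T=x_T],\tag{2}$$
$$\theta_S(x_S)=\mathbb E[Y\mid\mathrm{do}(x_S)]=\mathbb E\,m_S(x_S,U_T).$$
We always use the continuous version of $m_S$.

A *design* $\mathcal S$ is a family of regimes that contains the observational regime $\emptyset$. Its other members are *experiments*. A target regime $S_0$ is *identifiable* if any two models in the class that agree on $\mathcal S$ have the same $\theta_{S_0}$.

**Definition.** A set $J\subseteq[K]$ is a *witness* for $S_0$ if $S\cap J\ne S_0\cap J$ for every $S\in\mathcal S$. Let $\kappa(S_0)$ be the least size of a witness, with $\kappa(S_0)=\infty$ if $S_0\in\mathcal S$.

Every witness for $\{i\}$ contains $i$, because $\emptyset\in\mathcal S$. So $\kappa(\{i\})-1$ is the least number of other treatments that together meet every experiment involving $X_i$.

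### 3.1 Unidentifiability for a Scalar Gaussian Confounder

**Theorem 1 (Unidentifiability of regimes with a small witness).** *If $\kappa(S_0)\le2r$, then $S_0$ is not identifiable in $\mathfrak M(r,d)$ for any $d$. Specifically, there are two models in $\mathfrak M(r,1)$ that agree on $\mathcal S$ and satisfy $\theta_{S_0}>\theta'_{S_0}$ at almost every dose. Both have a binary outcome and bounded real-analytic $g_a$ and $\varphi_a$.*

Observing different subsets of $n$ treatments typically gives $2^n$ different conditional laws for $H$. We construct a covariance for which there are only $n+1$, with one of them reserved for the target pattern. Two rank-$r$ models then have enough freedom to agree on the other $n$.

The design of Jeunen et al., observations plus one joint intervention, has $\kappa(\{i\})\le2$. Their guarantee therefore fails already in $\mathfrak M(1,1)$.

### 3.2 Unidentifiability for Multivariate or Non-Gaussian Confounders

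Low rank alone does not restore identifiability.

**Theorem 2 (Unidentifiability at rank one).**

*(a) If $\kappa(\{i\})\le d$, then $\{i\}$ is not identifiable in $\mathfrak M(1,d)$.*

*(b) Let $K\ge2$ and $r=d=1$. Suppose that $U$ and $H$ are each Gaussian and have a positive joint density, but need not be jointly Gaussian. Then there are two models with $Y\in\{-1,1\}$ that agree on all $2^K-1$ regimes other than $\{i\}$ and have different $\theta_{\{i\}}$.*

In (b), one model has $\theta'_{\{i\}}\equiv0$. In the other, $\theta_{\{i\}}(x_i)$ can be made to approach $\operatorname{sign}(x_i)$ pointwise. The data cannot distinguish a treatment with no average effect from one that almost determines the outcome.

### 3.3 Identifiability for Low-Rank SCMs

**Theorem 3 (Identifiability of regimes without a small witness).** *If*
$$\kappa(S_0)>2r+\min\{2d,\;K-|S_0|\},$$
*then $m_{S_0}$ and $\theta_{S_0}$ are identifiable in $\mathfrak M(r,d)$.*

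The theorem holds for every positive definite $\Sigma$, with no genericity assumption. It does not require recovering $H$, $g_a$ or $\varphi_a$.

The proof fixes the doses $x$ and views each regime as one linear equation in $2r+1$ unknowns, which describe the difference between two models. In suitable coordinates, the equation varies only with the treatments on which the regime differs from the target. We remove coordinates, and the equations that depend on them, whenever this lowers the rank. After at most $2r$ removals, the span of the surviving equations is constant. If any regime survives, Gaussian deconvolution places the target equation in that span.

For a scalar confounder, Theorems 1 and 3 give
$$\kappa\le2r\ \Rightarrow\ \text{unidentifiable},\qquad \kappa\ge2r+3\ \Rightarrow\ \text{identifiable}.$$
For the full joint intervention $S_0=[K]$, they give the exact criterion $\kappa>2r$, for every $d$. The criterion is also exact for single interventions in the smallest class.

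**Theorem 4 (Exact criterion at rank one).** *In $\mathfrak M(1,1)$, the regime $\{i\}$ is identifiable if and only if $\kappa(\{i\})>2$. Equivalently, some experiment involves $X_i$, and no other treatment occurs in all the experiments that do.*

## 4 Methodology

These criteria turn the choice of experiments into a combinatorial problem. A family of subsets of $[K]$ is *$q$-disjunct* if, for every $i$ and every set of at most $q$ other elements, some member contains $i$ and avoids that set. Let $t(q,K)$ be the least size of such a family. For $q,K\ge2$ and absolute constants $c_1,c_2>0$, it is known that
$$c_1\min\Big\{K,\frac{q^2\log K}{\log q}\Big\}\le t(q,K)\le\min\{K,\;c_2\,q^2\log K\}\tag{3}$$
(D'yachkov and Rykov, 1982; Erdős et al., 1985; Füredi, 1996).

**Corollary 5 (The cost of disentangling).** *Let $K\ge2$. In $\mathfrak M(r,d)$, let $N_1$ be the least number of experiments that identify all $K$ single interventions, and $N_{\rm all}$ the least number that identify all $2^K$ regimes.*

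*(a) We have*
$$t(\max\{2r,d\}-1,K)\le N_1\le t(2r+2d-1,K).$$
*With $s=r+d$, it follows that $N_1=\Omega(\min\{K,s^2\log K/\log s\})$ and $N_1=O(s^2\log K)$.*

*(b) For $r=d=1$, $N_1=\min\{m:\binom m{\lfloor m/2\rfloor}\ge K\}$.*

*(c) If $q=2r+2d\le K$, then*
$$4^{r-1}\log_2(K-2r+2)-1\le N_{\rm all}\le\lceil q2^q\ln(2K)\rceil .$$

*(d) Let $d=1$, and suppose that $X_i$ is never intervened on alone. Identifying its effect requires at least $2r$ experiments involving it. Any $2r+2$ distinct pairs $\{i,j\}$ suffice.*

*(e) The regimes of size at most $k<K$ identify the full joint effect if and only if $k\ge2r$.*

The table summarises the case of a scalar confounder, with $K$ large relative to $r$.

| Confounding | All single interventions | All regimes |
|---|---|---|
| Additive, Gaussian (Jeunen et al.) | $1$ | $1$ |
| Rank 1, Gaussian | $(1+o(1))\log_2K$ | $\Theta(\log K)$ |
| Rank $r\ge2$, Gaussian | $\Omega(r^2\log K/\log r)$, $O(r^2\log K)$ | $\Omega(4^r\log K)$, $O(r4^r\log K)$ |
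| Rank 1, not jointly Gaussian | $K$ | at least $K$ |

By (a), once $r$ is of order $\sqrt K$, joint interventions save at most a constant factor over testing each treatment separately.

## 5 Application to an Existing Design

Jeunen et al. simulate four treatments with the experiments $\{X_0,X_1\}$, $\{X_1,X_2\}$ and $\{X_2,X_3\}$. Under additive noise, all four single effects are identifiable.

This design has $\kappa=2$ for $X_0$ and $X_3$, and $\kappa=3$ for $X_1$ and $X_2$. In $\mathfrak M(1,1)$ it therefore identifies the effects of exactly the two middle treatments. In $\mathfrak M(2,1)$ it identifies none of the four. In fact, since $K\le2r$ in that class, no design identifies any regime that it does not already contain.

## 6 Conclusions & Future Work

Disentangling extends to hidden effect modification of any fixed rank, and the cost rises from one experiment to order $\log K$. The required designs are those of group testing. Joint Gaussianity cannot simply be dropped from this extension.

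Our results concern worst-case identification from population distributions, with a design fixed in advance. We do not give finite-sample rates. The covariance in Theorem 1 depends on the design, so a design chosen after inspecting observational data might do better. For $d=1$, we leave $\kappa\in\{2r+1,2r+2\}$ undecided, apart from the cases covered by Theorems 3 and 4.

## Appendix

Write $T_0=[K]\setminus S_0$. We use two standard facts.

**(F1)** A nonzero real-analytic function on $\mathbb R^n$ is nonzero almost everywhere. Hence a finite family of analytic vector-valued functions attains its maximal rank almost everywhere.

**(F2)** Let $u$ be measurable with at most exponential growth. Its convolution with a nondegenerate Gaussian is real-analytic and has at most exponential growth. If the convolution vanishes identically, then $u=0$ almost everywhere, by uniqueness of the two-sided Laplace transform.

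### A Proof of Theorem 1: Unidentifiability with a Small Witness

Relabel the treatments so that $\{1,\dots,n\}$ is a witness with $1\le n\le2r$, and so that $T_0\cap\{1,\dots,n\}=\{1,\dots,p\}$ with $0\le p\le n$.

**Constructing the noise distribution.** Let $\xi_0,\dots,\xi_K$ be independent standard normal variables. Set $H=\xi_0$ and
$$U_t=\begin{cases}\xi_{t-1}+\xi_t,&1\le t\le p,\\ \xi_p+\xi_{p+1}+\dots+\xi_t,&p<t\le n,\\ \xi_t,&t>n.\end{cases}$$
This transformation is unitriangular, so $(H,U)$ is nondegenerate. Define
$$R_0=\{1,\dots,p\},\qquad R_t=\begin{cases}\{1,\dots,t-1\},&1\le t\le p,\\ \{1,\dots,p\}\cup\{t\},&p<t\le n.\end{cases}$$
The variables $U_t$ with $t>n$ are independent of all the others. So the law of $H$ given $U_{T_0}$ is its law given $U_{R_0}$.

Now let $T$ be the free set of a regime in $\mathcal S$, and let $t\le n$ be the first index at which $T$ and $T_0$ differ. We claim that the law of $H$ given $U_T$ is its law given $U_{R_t}$.

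- If $t\le p$, then $T\cap\{1,\dots,t\}=R_t$. The vector $(H,U_{R_t})$ is a function of $\xi_0,\dots,\xi_{t-1}$. Every $U_j$ with $j>t$ is a function of $\xi_t,\dots,\xi_K$.
- If $t>p$, then again $T\cap\{1,\dots,t\}=R_t$, and now $t\in R_t$. The differences $U_j-U_t$ for $t<j\le n$ are jointly independent of $(H,U_{R_t})$.

In both cases the remaining free treatments carry no further information about $H$, which proves the claim.

**Separating the conditional laws.** Write the law of $H$ given $U_{R_t}=x_{R_t}$ as $\mathcal N(\ell_t(x),s_t)$, with $\ell_t$ linear.

For nonempty $R_t$, the covariance matrix of $(H,U_{R_t})$ is tridiagonal in the natural order, and every entry next to the diagonal equals $1$. The corner entry of its inverse is therefore nonzero. So $\ell_t$ has a nonzero coefficient on $x_{\max R_t}$.

With the convention $\max\emptyset=0$, the numbers $\max R_0,\dots,\max R_n$ are a permutation of $0,\dots,n$. Thus one of the forms $\ell_t$ is zero, and the other $n$ are linearly independent by triangularity. Put
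$$\Phi(h)=(1,\cos h,\dots,\cos rh,\sin h,\dots,\sin rh),$$
$$\psi_t(x)=\mathbb E[\Phi(H)\mid U_{R_t}=x_{R_t}]=A_t\,\Phi(\ell_t(x)).$$
The matrix $A_t$ is diagonal and invertible, with entry $e^{-a^2s_t/2}$ at frequency $a$.

The values of $\Phi$ span $\mathbb R^{2r+1}$, and $n+1\le2r+1$. Start with the nonzero vector belonging to the zero form. Choose the values of the other $n$ forms one at a time, each time making the new vector independent of the earlier ones. This gives an $x$ at which $\psi_0,\dots,\psi_n$ are linearly independent. By (F1), their Gram determinant $\delta(x)\ge0$ is positive almost everywhere.

**Constructing the structural equations.** Let $\Psi$ have columns $\psi_1,\dots,\psi_n$, let $Q=\Psi^\top\Psi$, and set
$$\gamma=\det(Q)\,\psi_0-\Psi\operatorname{adj}(Q)\,\Psi^\top\psi_0 .$$
The components $\gamma_0,\dots,\gamma_{2r}$ are bounded analytic functions of $x$. The adjugate identity gives $\Psi^\top\gamma=0$, and the bordered determinant formula gives $\gamma\cdot\psi_0=\delta$.

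Choose $\eta>0$ small enough that both
$$\pi(x,h)=\tfrac12+\eta\Big(\gamma_0(x)+\sum_{a=1}^r\gamma_a(x)\cos ah\Big),\qquad \pi'(x,h)=\tfrac12-\eta\sum_{a=1}^r\gamma_{r+a}(x)\sin ah$$
lie in $(0,1)$. With $\varepsilon$ uniform on $[0,1]$, let $Y=\mathbf 1\{\varepsilon\le\pi(X,H)\}$ in $\mathcal M$, and use $\pi'$ in $\mathcal M'$. Both models belong to $\mathfrak M(r,1)$, and $\pi-\pi'=\eta\,\gamma\cdot\Phi$.

For each $S\in\mathcal S$ there is some $t\ge1$ with $m_S-m'_S=\eta\,\gamma\cdot\psi_t=0$. The treatments have the same law in both models and $Y$ is binary, so the models agree on the entire regime. On the other hand,
$$\theta_{S_0}(x_{S_0})-\theta'_{S_0}(x_{S_0})=\eta\,\mathbb E\,\delta(x_{S_0},U_{T_0})>0$$
for almost every $x_{S_0}$. For $d>1$, pad $H$ with independent Gaussian coordinates. ∎

### B Proof of Theorem 2: Unidentifiability at Rank One

Let $U_1,\dots,U_K,\xi_0,\dots,\xi_K$ be independent standard normal variables, and let $\lambda>0$. Put
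$$\sigma_j=\operatorname{sign}(U_j+\lambda\xi_j),\qquad b(u)=\mathbb E[\sigma_j\mid U_j=u]=\operatorname{erf}\!\big(u/(\lambda\sqrt2)\big).$$
Fix a set $J\ni i$. Let $Y\in\{-1,1\}$ have the following mean, given the doses and the signs:
$$\mathcal M:\ \prod_{j\in J}b(x_j)\prod_{j\in J\setminus\{i\}}\sigma_j,\qquad\qquad \mathcal M':\ \prod_{j\in J\setminus\{i\}}b(x_j)\prod_{j\in J}\sigma_j .$$
Given $U_T=x_T$, the signs are independent. The mean of $\sigma_j$ is $b(x_j)$ if $j\in T$ and $0$ otherwise. Write $w(x)=b(x_i)\prod_{j\in J\setminus\{i\}}b(x_j)^2$. Then:

| Regime | $m_S$ | $m'_S$ |
|---|---|---|
| $S$ meets $J\setminus\{i\}$ | $0$ | $0$ |
| $S\cap J=\emptyset$ | $w$ | $w$ |
| $S\cap J=\{i\}$ | $w$ | $0$ |

The models thus agree on every regime with $S\cap J\ne\{i\}$, while
$$\theta_{\{i\}}(x_i)=b(x_i)\big(\mathbb E\,b(U_1)^2\big)^{|J|-1},\qquad\theta'_{\{i\}}\equiv0 .$$
The first function tends to $\operatorname{sign}(x_i)$ as $\lambda\to0$.

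For (a), let $J$ be a smallest witness, and take $H=(U_j+\lambda\xi_j)_{j\in J}$, padded to dimension $d$. Both models have the form (1) with $r=1$.

For (b), let $J=[K]$ and $\varphi_1=\operatorname{sign}$. Take $H=|\xi_0|\prod_{j\ne i}\sigma_j$ in $\mathcal M$ and $H=|\xi_0|\prod_j\sigma_j$ in $\mathcal M'$. In both models $H$ is standard normal. Since $|b|<1$, the pair $(U,H)$ has a positive density. ∎

### C Proof of Theorem 3: Identifiability without a Small Witness

**Lemma 1.** *Let $v_\alpha:\mathbb R^n\to\mathbb R^M$ be finitely many real-analytic maps, where $v_\alpha$ depends only on the coordinates in $B_\alpha\subseteq[n]$. Let $\rho=\max_y\dim\operatorname{span}_\alpha v_\alpha(y)$. Then there are a set $J\subseteq[n]$ with $|J|\le\rho$ and a subspace $E$ such that:*

*(i) $v_\alpha(y)\in E$ for all $y$ whenever $B_\alpha\cap J=\emptyset$;*

*(ii) $E\subseteq\operatorname{span}_\alpha v_\alpha(y)$ for almost every $y$.*

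*Proof.* Put $E_J(y)=\operatorname{span}\{v_\alpha(y):B_\alpha\cap J=\emptyset\}$ and $\rho(J)=\max_y\dim E_J(y)$. Starting from $J=\emptyset$, add a coordinate to $J$ whenever doing so lowers $\rho(J)$. This stops after at most $\rho$ steps. At that point, $\rho(J\cup\{j\})=\rho(J)$ for every $j$.

By (F1), there is a set $O$ of full measure on which $E_J(y)=E_{J\cup\{j\}}(y)$ for every $j$. The right-hand side does not depend on $y_j$. So $E_J$ takes the same value at any two points of $O$ that differ in one coordinate.

For almost every pair $(y,y')$, all the points $(y'_1,\dots,y'_k,y_{k+1},\dots,y_n)$ with $0\le k\le n$ lie in $O$, and hence $E_J(y)=E_J(y')$. By Fubini's theorem, $E_J(y)$ equals a fixed subspace $E$ almost everywhere. This gives (ii), and continuity gives (i). ∎

**Lemma 2.** *Let $F$ be measurable with at most exponential growth. Let $V,V_0$ be positive definite, and let the subspace $D$ contain the range of $V_0-V$. If $F$ has mean zero under $\mathcal N(m,V)$ for every $m\in\mu+D$, then it has mean zero under $\mathcal N(\mu,V_0)$.*

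*Proof.* Let $P_D$ be the orthogonal projection onto $D$. By symmetry, $V_0-V=P_D(V_0-V)P_D$. So for large $t>0$, the matrix $\Lambda=V_0-V+tP_D$ is positive semidefinite with range in $D$.

Average the hypothesis over a shift of $m$ with law $\mathcal N(0,\Lambda)$. This shows that $F$ has mean zero under $\mathcal N(m,V_0+tP_D)$ for every $m\in\mu+D$.

For $v\in D$, let $u(v)$ be the mean of $F$ under $\mathcal N(\mu+v,V_0)$. We have shown that the convolution of $u$ with a nondegenerate Gaussian on $D$ vanishes. By (F2) and continuity, $u(0)=0$. ∎

*Proof of Theorem 3.* Let $\mathcal M,\mathcal M'\in\mathfrak M(r,d)$ agree on $\mathcal S$.

**Reducing to linear equations.** The observational regime shows that both models have the same $\Gamma=\operatorname{Cov}(U)$. Realise them with a common $U$, and with $H$ and $H'$ conditionally independent given $U$. Put $Z=(H,H')$ and $W=\operatorname{Cov}(Z,U)\in\mathbb R^{2d\times K}$. Then $(U,Z)$ is a nondegenerate Gaussian vector.

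Let $\Pi_T$ be the matrix $(\Gamma_{TT})^{-1}$, padded with zeros to size $K\times K$. Given $U_T=x_T$,
$$Z\sim\mathcal N(W\Pi_Tx,\;V_T),\qquad V_T=\operatorname{Cov}(Z)-W\Pi_TW^\top\succ0 .$$
Define the following vectors in $\mathbb R^{2r+1}$:
$$\Phi(h,h')=\big(1,\varphi_1(h),\dots,\varphi_r(h),\varphi'_1(h'),\dots,\varphi'_r(h')\big),$$
$$\gamma=(g_0-g_0',\,g_1,\dots,g_r,\,-g'_1,\dots,-g'_r).$$
Let $G_T(m)$ be the mean of $\Phi$ under $\mathcal N(m,V_T)$, and let $\psi_T(x)=G_T(W\Pi_Tx)$. These maps are analytic by (F2). Equation (2) gives
$$m_S(x)-m'_S(x)=\gamma(x)\cdot\psi_T(x).\tag{4}$$
Let $\mathcal T$ be the family of free sets of $\mathcal S$. By continuity, (4) vanishes identically for each $T\in\mathcal T$. We must show that it vanishes for $T_0$.

**Choosing coordinates adapted to the target.** Set
$$z_j=(\Pi_{T_0}x)_j\quad(j\in T_0),\qquad z_j=x_j-(\Gamma\Pi_{T_0}x)_j\quad(j\notin T_0).$$
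The linear map $x\mapsto z$ is injective, hence invertible. We claim that $(\Pi_T-\Pi_{T_0})x$ depends only on the $z_j$ with $j$ in the symmetric difference $B_T=T\triangle T_0$.

Suppose that these $z_j$ vanish. Then $\beta=\Pi_{T_0}x$ is supported on $T\cap T_0$, and $(\Gamma\beta)_j=x_j$ for every $j\in T\cup T_0$. But $\Pi_Tx$ is the only vector supported on $T$ whose image under $\Gamma$ agrees with $x$ on $T$. So $\Pi_Tx=\Pi_{T_0}x$, and linearity proves the claim.

The conditional mean of $Z$ in the target regime is
$$\mu=W\Pi_{T_0}x=\sum_{j\in T_0}z_jW_j,$$
where $W_j$ is the $j$th column of $W$. Choose $P\subseteq T_0$ so that $(W_j)_{j\in P}$ is a basis of $L=\operatorname{span}\{W_j:j\in T_0\}$. Then $|P|\le\min\{2d,|T_0|\}$. With $y=(z_j)_{j\notin P}$, the map $x\mapsto(\mu,y)$ is a linear bijection onto $L\times\mathbb R^{K-|P|}$.

Let $\mathcal T_P=\{T\in\mathcal T:B_T\cap P=\emptyset\}$. For $T\in\mathcal T_P$, the claim gives
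$$W\Pi_Tx=\mu+A_Ty,$$
where $A_T$ is linear and depends only on the coordinates in $B_T$. Its range $D_T$ equals the range of $W(\Pi_T-\Pi_{T_0})$. In particular, $D_T$ contains the range of
$$V_{T_0}-V_T=W(\Pi_T-\Pi_{T_0})W^\top .$$

**Identifying the target.** Fix $\mu\in L$. Apply Lemma 1 to the maps $v_T(y)=G_T(\mu+A_Ty)$ with $T\in\mathcal T_P$. We show that
$$G_{T_0}(\mu)\in\operatorname{span}\{v_T(y):T\in\mathcal T_P\}\quad\text{for almost every }y.\tag{5}$$
If $\rho=2r+1$, this follows from (F1).

Otherwise $|J|\le2r$, so $|J\cup P|<\kappa(S_0)$, and $J\cup P$ is not a witness. Hence some $T\in\mathcal T_P$ has $B_T\cap J=\emptyset$. By Lemma 1(i), $G_T$ maps $\mu+D_T$ into $E$. For each vector $a\perp E$, Lemma 2 applied to $F=a\cdot\Phi$ gives $a\cdot G_{T_0}(\mu)=0$. So $G_{T_0}(\mu)\in E$, and Lemma 1(ii) gives (5).

At the point $x$ with coordinates $(\mu,y)$, the vector $\gamma(x)$ is orthogonal to every $v_T(y)=\psi_T(x)$. By (5), it is orthogonal to $\psi_{T_0}(x)=G_{T_0}(\mu)$ for almost every $y$, and then for every $y$ by continuity. Since $\mu$ was arbitrary, $m_{S_0}=m'_{S_0}$. Integrating over the common law of $U_{T_0}$ gives $\theta_{S_0}=\theta'_{S_0}$. ∎

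### D Proof of Theorem 4: The Exact Criterion at Rank One

Necessity is Theorem 1. For sufficiency, keep the notation of Appendix C, with $T_0=[K]\setminus\{i\}$. Let $\mathcal T_i$ consist of the free sets of the experiments involving $X_i$. The condition $\kappa(\{i\})>2$ says that $\mathcal T_i$ is nonempty and has union $T_0$.

For $T\in\mathcal T_i$, the vector $\psi_T(x)\in\mathbb R^3$ has first coordinate $1$ and does not depend on $x_i$.

**Case 1: two of these maps differ.** By (F1), they span a plane for almost every $x_{T_0}$. Fix such a point.

If $\psi_{[K]}(x)$ lies in this plane for every $x_i$, then so does its average over the law of $U_i$ given $U_{T_0}=x_{T_0}$. That average is $\psi_{T_0}(x)$. Otherwise, by (F1), the plane and $\psi_{[K]}(x)$ span $\mathbb R^3$ for almost every $x_i$.

In either event $\gamma\cdot\psi_{T_0}=0$ for almost every $x_i$. By continuity, it vanishes everywhere.

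**Case 2: all of these maps coincide.** It suffices to show that $\psi_{T_0}$ coincides with them. We treat the coordinate belonging to $\varphi_1$; the argument for $\varphi_1'$ is the same. We may assume that $\varphi_1$ is not almost everywhere constant.

Let $\ell_T(x)=\mathbb E[H\mid U_T=x_T]$. By (F2), the coordinate in question is a nonconstant analytic function of one variable, evaluated at $\ell_T(x)$. Its gradients in $x$ therefore span $\mathbb R\ell_T$. So the forms $\ell_T$ with $T\in\mathcal T_i$ are either all zero or all nonzero multiples of one another.

Each form satisfies $\mathbb E[H\ell_T(U)]=\mathbb E[\ell_T(U)^2]$. If $\ell_{T'}=\lambda\ell_T\ne0$, this gives $\lambda=\lambda^2$, so $\lambda=1$. Hence all the forms equal a common $\ell$.

The residual $H-\ell(U)$ is uncorrelated with $U_j$ for every $j\in\bigcup\mathcal T_i=T_0$, and so is independent of $U_{T_0}$. Thus $H$ has the same conditional law given $U_{T_0}$ as given $U_T$, for every $T\in\mathcal T_i$. ∎

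### E Proof of Corollary 5: The Number of Experiments

**(a)** A design has $\kappa(\{i\})>q+1$ for all $i$ exactly when its experiments are $q$-disjunct. Theorems 1 and 2(a) make $\kappa(\{i\})>\max\{2r,d\}$ necessary, since $\mathfrak M(1,d)\subseteq\mathfrak M(r,d)$. Theorem 3 makes $\kappa(\{i\})>2r+2d$ sufficient. The asymptotic bounds follow from (3), from $t(1,K)\ge\log_2K$, and from $s/3\le\max\{2r,d\}-1\le2s$.

**(b)** Associate with each treatment the set of experiments involving it. By Theorem 4, all single effects are identifiable exactly when none of these $K$ sets is contained in another. By Sperner's (1928) theorem, $m$ experiments permit this exactly when $\binom m{\lfloor m/2\rfloor}\ge K$.

**(c)** By Theorem 1, a design that identifies all regimes must show every pattern on every set of $2r$ treatments. Fix $2r-2$ treatments. For each of their $4^{r-1}$ patterns, the regimes showing that pattern must separate every pair of the other $K-2r+2$ treatments. This takes at least $\log_2(K-2r+2)$ regimes per pattern. Subtracting one for the observational regime gives the lower bound.

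By Theorem 3, it suffices to show every pattern on every set of $q$ treatments. For $m$ independent uniformly random regimes, the probability that some pattern is missed is less than $(2K)^q e^{-m/2^q}$. This is at most $1$ when $m\ge q2^q\ln(2K)$, so a suitable design exists.

**(d)** Suppose that at most $2r-1$ experiments involve $X_i$. Choose one other treatment from each. Together with $i$, these form a witness of size at most $2r$, and Theorem 1 applies. With $2r+2$ distinct pairs, every witness contains $i$ and all its partners. Then $\kappa(\{i\})\ge2r+3$, and Theorem 3 applies.

**(e)** This design has $\kappa([K])=k+1$. By Theorems 1 and 3, the regime $[K]$ is identifiable exactly when $k+1>2r$. ∎
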